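# An exponential lower bound for exact variable metric descent directions on the hinge loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the Inexact Restoration – Nonsmooth method can minimize the regularized hinge loss if its matrices and step sizes are chosen in the best possible way. Assume that the directions minimize the subgradient quasi-Newton model exactly and that the condition numbers of the matrices obey a prescribed bound. We construct $N$ integer data vectors in $\mathbb R^n$, of polynomial bit size, on which every run from the origin needs $(N/n)^{\Omega(n)}$ iterations to reach accuracy $10^{-3}$. This is $2^{\Omega(N)}$ when $n$ is proportional to $N$. The bound holds for all step sizes that keep the objective below a prescribed level, and for all samples in which each data vector keeps at least half of its frequency. Conversely, some full sample run always ends within $(2eN/n)^n$ iterations when $N\ge n$. If the directions may have relative duality gap $\omega$, the best possible iteration count on suitable problems of our family is $\Theta(\omega^{-1}\log(1/\varepsilon))$, for small accuracy $\varepsilon\le\omega\le1/4$.

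## 1 Introduction

Consider the problem

$$\min_x f(x)=E[F(x,\xi)]=\frac\lambda2\|x\|^2+\frac1N\sum_{i=1}^N[1-w_i^Tx]_+ ,\tag{1.1}$$

where $[t]_+=\max\{0,t\}$ and $\xi$ is uniformly distributed on the data $w_1,\dots,w_N\in\mathbb R^n$. This is the training problem of a linear support vector machine, with the labels absorbed into the data. Its optimal value is denoted by $f^*$. A Sample Average Approximation (SAA) of $f$ is obtained by averaging over a sample of the data.

The Inexact Restoration – Nonsmooth (IR-NS) algorithm of Krejić, Krklec Jerinkić and Ostojić [1] works with SAA functions $f_{N_k}$ of adaptively chosen size, and (1.1) is its main test problem. An iteration has the form

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-B_k\bar g_k,\qquad \bar g_k\in\partial f_{N_{k+1}}(x_k),$$

with $\alpha_k\in(0,1]$ and $mI\preceq B_k\preceq MI$. The acceptance tests include

$$f_{\tilde N_{k+1}}(x_k)\le f_{N_k}(x_k)+\beta h(N_k),\qquad f_{N_{k+1}}(x_{k+1})\le f_{\tilde N_{k+1}}(x_k)-\gamma\alpha_k\|p_k\|^2 .\tag{1.2}$$

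Here $\tilde N_{k+1}$ is an intermediate sample size and $h$ measures the inaccuracy of a sample. Both choices of $h$ made in [1] satisfy $h\le1$. For the full sample, all tests reduce to the Armijo condition

$$f(x_{k+1})\le f(x_k)-\gamma\alpha_k\|p_k\|^2.\tag{1.3}$$

The directions used in [1] come from the subgradient BFGS method of Yu, Vishwanathan, Günter and Schraudolph [2]. For a convex function $\varphi$ with directional derivative $\varphi'(x;p)$, that method seeks the minimizer of the model

$$\tfrac12p^TB^{-1}p+\varphi'(x;p).$$

For $\bar g\in\partial\varphi(x)$ and $p=-B\bar g$, the duality gap of this subproblem is $\varphi'(x;p)-\bar g^Tp$. We call $p$ *$\omega$-accurate* if the gap is at most $\omega\,\bar g^TB\bar g$, that is, if

$$\varphi'(x;p)\le(1-\omega)\,\bar g^Tp .\tag{1.4}$$

The *exact* direction, which minimizes the model, corresponds to $\omega=0$. At a point of differentiability, $-B\nabla\varphi(x)$ is always exact. Every $\omega$-accurate direction with $\omega\le1/2$ meets the descent requirement [1, Assumption A2].

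The step size is the delicate point of the analysis. The complexity $O(\varepsilon^{-2})$ is obtained in [1] under the hypothesis $\alpha_k\ge\bar\alpha>0$, and no rule that enforces this hypothesis is given. Descent methods are known to stall on nonsmooth convex functions. Examples were given by Wolfe [3] for steepest descent, by Asl and Overton [4, 5] for the gradient and memoryless BFGS methods with Armijo–Wolfe steps, and recently by Xie [6] for BFGS. Each of these examples fixes the rule that produces the directions and restricts the line search. They leave open whether better matrices, step sizes or samples could make the method efficient on (1.1).

We answer this question as follows.

1. For all integers $d\ge1$ and $K\ge2$ there is a problem (1.1) with $n=2d+2$ and $N=3d(K+1)$ on which
$$f(x_k)-f^*\ge\frac1{384}\Big[(1-2\omega)^k-\frac{8(k+1)}{K^d}\Big]_+^2 .$$
This holds for every run from the origin with $\omega$-accurate directions, $\omega\le1/2$, subject to prescribed bounds on the condition numbers and objective values and to a mild condition on the samples (Theorem 3.1). All choices may use complete knowledge of the problem. Exact directions therefore need about $K^d/24$ iterations to reach accuracy $10^{-3}$.

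2. For the full sample BFGS method with the safeguard of [1] and any steps satisfying (1.3), the same conclusion holds without an assumption on the matrices (Corollary 3.2).

3. Both terms in the bracket are sharp up to constants in the exponents. For $\lambda>0$ and $N\ge n$, some run with exact directions ends within $(2eN/n)^n$ iterations (Theorem 4.1). For $\omega>0$, the order $\omega^{-1}\log(1/\varepsilon)$ is attained (Theorem 4.2 and Corollary 4.1).

Thus the best possible run becomes slower when the direction subproblem must be solved more accurately. Our data have polynomial bit size but exponentially large entries. The lower bound is therefore compatible with estimates that are polynomial in $\max_i\|w_i\|$ and $1/\varepsilon$, and also with the conditional estimate of [1].

The construction uses ideas from linear programming. Long parametric paths on polytopes go back to Klee and Minty [7], Murty [8] and Goldfarb [9]. Our polyhedron is in the spirit of the deformed products of Amenta and Ziegler [10], which give the exponent $n/2$. Goldfarb and Sit [11] used a rescaling of the variables against the steepest edge rule. The expansion of $u^2$ in iterated sawtooth functions is the one used by Yarotsky [12].

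The closest results known to us are the exponential regularization paths for support vector machines of Gärtner, Jaggi and Maria [13], and the lower bounds for interior point methods in [14]. They concern methods that are required to follow a path. No such requirement is made here, and the main task is to show that no metric or step size offers a shortcut.

Section 2 states the assumptions and builds the problem. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 concludes.

## 2 Proposed construction

We call an SAA function *balanced* if every distinct data vector has at least half of the relative frequency that it has in the full data set. Fix $c\in(0,1]$, $\bar f\ge1$ and $\omega\in[0,1/2]$. We consider any sequence $\{x_k\}$, with steps $s_k=x_{k+1}-x_k$, that satisfies the next three assumptions.

**Assumption A1.** The SAA function $\varphi_k$ used at iteration $k$ is balanced.

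**Assumption A2.** For each $k$ there is $\bar g_k\in\partial\varphi_k(x_k)$ such that

$$-\bar g_k^Ts_k\ge c\,\|\bar g_k\|\,\|s_k\|,\tag{2.1}$$

$$\varphi_k'(x_k;s_k)\le(1-\omega)\,\bar g_k^Ts_k.\tag{2.2}$$

**Assumption A3.** $x_0=0$ and $f(x_k)\le\bar f$ for all $k$.

The full sample is balanced. If the data are listed ten times in the same order, then $f$ is unchanged and every initial segment with at least $N$ entries is balanced. This covers cumulative samples that never fall below a tenth of the data, as in the experiments of [1]. For a cumulative i.i.d. sample, Chernoff's inequality and a union bound show that all sample sizes from $N_0$ on are balanced with probability at least $1-16N^2e^{-N_0/(8N)}$.

Assumption A2 holds with $c=m/M$ for positive multiples of $\omega$-accurate directions when $mI\preceq B_k\preceq MI$. The origin is the starting point used in [2]. Since $f(0)=1$, the bound in A3 holds for every monotone method, and it also permits nonmonotone steps.

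We first build a piecewise linear parabola. Fix integers $d\ge1$, $K\ge2$ and put $T=K^d$. For $j=0,\dots,K$ let

$$\zeta_j=-1+\frac{2j}K,\qquad \ell_j(t)=2\zeta_jt-\zeta_j^2=t^2-(t-\zeta_j)^2 .$$

Define the following functions on $\mathbb R$:

$$A^0=\max_{j\text{ even}}\ell_j,\qquad A^1=\max_{j\text{ odd}}\ell_j,\qquad S=\frac{A^0+A^1}2,\qquad Z=\frac{K^2}4(A^0-A^1),$$

$$W_0=0,\qquad W_i(t)=S(t)+K^{-2}W_{i-1}(Z(t)).$$

**Lemma 2.1.** *The functions $A^0$, $A^1$, $Z$ and $W_i$ are Lipschitz on $\mathbb R$ with constants $2$, $2$, $K$ and $2-2K^{-i}$. The functions $A^0,A^1,Z$ map $[-1,1]$ into itself. Moreover, there is a constant $V_0\ge35$ such that $V(u):=36+W_d(u)-u$ satisfies*

$$V_0+(u-\tfrac12)^2-T^{-2}\le V(u)\le V_0+(u-\tfrac12)^2,\qquad |u|\le1.\tag{2.3}$$

*Proof.* The two maxima are attained at the nearest even and the nearest odd node. For every real $t$ these nodes can be taken adjacent. Hence $Z$ has slopes $\pm K$, and $S$ has slopes $\zeta_j+\zeta_{j+1}$, whose absolute values are at most $2-2/K$. The Lipschitz constant of $W_i$ follows by induction. Those of $A^0$ and $A^1$ follow from $|\zeta_j|\le1$.

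For $|t|\le1$, let $\rho_0,\rho_1$ be the distances from $t$ to the two nodes. Then $\rho_0+\rho_1=2/K$ and $A^\sigma(t)=t^2-\rho_\sigma^2\in[-1,1]$. Therefore

$$Z(t)=\frac K2(\rho_1-\rho_0)\in[-1,1],\qquad S(t)=t^2-\frac{1+Z(t)^2}{K^2}.$$

Let $Z^{(d)}$ be the $d$-th iterate of $Z$. Induction gives

$$W_d(u)=u^2-\sum_{i=1}^dK^{-2i}-T^{-2}\big(Z^{(d)}(u)\big)^2,\qquad |u|\le1.$$

This proves (2.3) with $V_0=36-\frac14-\sum_{i=1}^dK^{-2i}$. ∎

We now define the data. Put $n=2d+2$ and $N=3d(K+1)$, and let $\lambda\in[0,1]$ be arbitrary. Let $Q$ be the least multiple of $2T$ such that $Q\ge\max\{1000,\,N\bar f,\,1/c\}$, and set

$$\Lambda=Q^4,\qquad\delta=Q^{-14}.$$

Write a point of $\mathbb R^n$ as

$$x=(\delta u,\ \delta^2y),\qquad y=(b,a),\qquad a=(a_i^\sigma)_{1\le i\le d,\ \sigma\in\{0,1\}},$$

where $u$ and $b$ are scalars. Introduce the linear forms

$$t_0=u,\qquad t_i=\frac{K^2}4(a_i^0-a_i^1),\qquad q=\sum_{i=1}^dK^{2-2i}\,\frac{a_i^0+a_i^1}2 .$$

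With $\sigma(j)$ denoting the parity of $j$, the losses are

$$H_0=[1-b]_+,\qquad H_1=\Big[1+\frac b8+\frac{q-u}{32}\Big]_+,$$

$$H_{ij}=\Big[1-b+\Lambda\big(2\zeta_jt_{i-1}-\zeta_j^2b-a_i^{\sigma(j)}\big)\Big]_+,\qquad 1\le i\le d,\quad 0\le j\le K .$$

Each of them has the form $[1-w^Tx]_+$. The data set contains every $H_{ij}$ once, and each of $H_0$ and $H_1$ exactly $N/3$ times.

In the variables $(u,y)$, the coefficients are at most $Q^6$ in absolute value and their denominators divide $64T^2$. Hence the data vectors have integer entries bounded by $Q^{34}$. Since $N\le5T$, each entry has $O(d\log K+\log(\bar f/c))$ bits.

A polygonal path plays the central role. For $u\in\mathbb R$ define

$$\tau_0=u,\qquad\tau_i=Z(\tau_{i-1}),\qquad a_i^\sigma(u)=A^\sigma(\tau_{i-1}),$$

$$y(u)=(1,a(u)),\qquad x(u)=(\delta u,\delta^2y(u)).$$

Let $\varphi$ be a balanced function with weights $\pi_0,\pi_1,\pi_{ij}$, and write $\varphi(x)=\frac\lambda2\|x\|^2+G(u,y)$. Then $\pi_{ij}\ge1/(2N)$, and each of $\pi_0$, $\pi_1$ and $\sum\pi_{ij}$ is at least $1/6$. Thus $\pi_1\le2/3\le4\pi_0$. Put

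$$\nu=\frac{\pi_1}{32}\in\Big[\frac1{192},\frac1{48}\Big],\qquad H=\max_{i,j}H_{ij},\qquad L(u,y)=\pi_0[1-b]_++\pi_1\Big(1+\frac b8+\frac{q-u}{32}\Big).$$

For $\varphi=f$ we have $\nu=1/96$. The next lemma shows that $y(u)$ is a sharp minimizer of $G(u,\cdot)$ for every balanced sample.

**Lemma 2.2.** *Let $\varphi$ be balanced and $|u|\le1$. Then $G(u,y(u))=L(u,y(u))=\nu V(u)$, and for all $y$,*

$$L(u,y)\ge\nu\big(V(u)+T^{-3}\|y-y(u)\|-3H/\Lambda\big),\tag{2.4}$$

$$G(u,y)\ge\nu\big(V(u)+T^{-3}\|y-y(u)\|\big).\tag{2.5}$$

*Proof.* At $y(u)$ we have $t_i=\tau_i$, $q=W_d(u)$, $H_0=H_{ij}=0$ and $H_1=V(u)/32>0$. This gives the first claim.

For arbitrary $y$ put

$$r_i^\sigma=a_i^\sigma-A^\sigma(t_{i-1}),\qquad R_i=|r_i^0|+|r_i^1|,\qquad R=\sum_{i=1}^dR_i .$$

The expression inside $H_{ij}$ equals $\Lambda(\ell_j(t_{i-1})-a_i^{\sigma(j)})+(1-b)(1+\Lambda\zeta_j^2)$. Taking the maximizing $j$ of each parity, we obtain

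$$r_i^\sigma\ge-\eta,\qquad\text{where }\ \eta=H/\Lambda+(1+1/\Lambda)|b-1| .$$

Moreover, $|t_i-Z(t_{i-1})|\le K^2R_i/4$. The Lipschitz constant of $W_{d-i}$ then gives

$$\begin{aligned}\frac{a_i^0+a_i^1}2+K^{-2}W_{d-i}(t_i)&\ge W_{d-i+1}(t_{i-1})+\frac{r_i^0+r_i^1}2-(1-K^{i-d})\frac{R_i}2\\&\ge W_{d-i+1}(t_{i-1})+K^{i-d}\frac{R_i}2-2\eta .\end{aligned}$$

Multiply by $K^{2-2i}$ and sum over $i$. The terms containing $W$ telescope. Since $\sum_iK^{2-2i}\le4/3$, $K^{2-i-d}/2\ge2T^{-2}$ and $\Lambda\ge8$, we get

$$q\ge W_d(u)+2T^{-2}R-3H/\Lambda-3|b-1|.\tag{2.6}$$

Next, $|t_i-\tau_i|\le K|t_{i-1}-\tau_{i-1}|+K^2R_i/4$, so $|t_{i-1}-\tau_{i-1}|\le K^iR/4$. Consequently,

$$\|a-a(u)\|\le\sum_{i=1}^d\big(R_i+4|t_{i-1}-\tau_{i-1}|\big)\le(1+K+\dots+K^d)R\le2TR.\tag{2.7}$$

Finally, $\pi_0\ge\pi_1/4$ implies $L\ge\nu(36+4|b-1|+q-u)$. Together with (2.6) and (2.7), this proves (2.4). Inequality (2.5) follows from $G\ge L+H/(2N)$ and $3\nu/\Lambda\le1/(2N)$. ∎

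We will work in the convex set $X=\{x: f(x)\le\bar f,\ |u|\le1\}$. Lemma 2.1 gives $\|y(u)\|\le\sqrt{2d+1}\le T$ for $|u|\le1$. Applying (2.5) to $f$ gives $\|y-y(u)\|\le96\bar fT^3$ on $X$. Therefore

$$H\le N\bar f\le Q,\qquad\|y\|\le Q^5/2,\qquad\|x\|^2\le2\delta^2\tag{2.8}$$

at all points of $X$, and at all points $x(u)$ with $|u|\le1$.

## 3 Complexity analysis

The coordinate $u$ has to travel from $0$ to about $1/2$. Because of the scaling, a step that changes $u$ noticeably can satisfy (2.1) only if it starts on the path. From there, (2.2) requires a rate of descent close to the slope of the parabola $V$, and a long chord of the parabola does not have that rate. The following lemma makes this precise.

**Lemma 3.1.** *Let $T\ge8$ and let $\varphi$ be balanced. Let $x=(\delta u,\delta^2y)$ with $|u|\le1/2$, and let $s=(\delta\Delta,\delta^2z)$. Suppose that $f(x)\le\bar f$, $f(x+s)\le\bar f$, and that (2.1)–(2.2) hold for $s$ and some $\bar g\in\partial\varphi(x)$. Then, with $\theta=1-2u$,*

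$$-4/T<\Delta<\omega\theta+4/T .$$

*Proof.* Suppose not. The hypotheses remain true when $s$ is multiplied by a number in $(0,1]$. We may therefore assume that $\Delta=-4/T$ or $\Delta=\omega\theta+4/T$. In both cases

$$|\Delta|\ge4/T,\qquad\Delta(\Delta-\omega\theta)\ge4|\Delta|/T.\tag{3.1}$$

Since $\omega\le1/2$ and $T\ge8$, we also have $|u+\Delta|\le1$. Thus $x$ and $x+s$ lie in $X$, and (2.8) gives $\|z\|\le Q^5\le Q^6|\Delta|$.

*Step 1: the point $x$ lies on the path.* Write $\bar g=(g_u/\delta,\ g_y/\delta^2)$, so that $\bar g^Ts=g_u\Delta+g_y^Tz$. Every loss is $2\Lambda$-Lipschitz in $u$, hence $|g_u|\le3Q^4$. By (2.1),

$$Q^{13}\|g_y\|\,|\Delta|\le c\,\|\bar g\|\,\|s\|\le-\bar g^Ts\le\big(3Q^4+Q^6\|g_y\|\big)|\Delta| .$$

It follows that

$$\|g_y\|\le4Q^{-9}.\tag{3.2}$$

The vector $g_y-\lambda\delta^4y$ is a subgradient of $G(u,\cdot)$ at $y$, and its norm is at most $5Q^{-9}<\nu T^{-3}$. By Lemma 2.2, every subgradient at a point other than $y(u)$ has norm at least $\nu T^{-3}$. Hence $y=y(u)$.

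*Step 2: an upper bound for $\bar g^Ts$.* Apply the subgradient inequality to the points $x(u')$ with $u'=u\pm1/T$. By Lemma 2.2, (2.3), (2.8) and (3.2),

$$g_u(u'-u)-4Q^{-4}\le\varphi(x(u'))-\varphi(x)\le\nu\big(-\theta(u'-u)+2T^{-2}\big)+\delta^2 .$$

Since $\delta^2+4Q^{-4}\le\nu T^{-2}$, the two signs give $|g_u+\nu\theta|\le3\nu/T$. Therefore

$$(1-\omega)\bar g^Ts\le-(1-\omega)\nu\theta\Delta+3\nu|\Delta|/T+4Q^{-4}.\tag{3.3}$$

*Step 3: a lower bound for $\varphi'(x;s)$.* We have $G\ge L$ everywhere, with equality at $x$. Since $b=1$ at $x$, the function $L$ is affine on every ray starting at $x$. Hence

$$\varphi'(x;s)\ge L(u+\Delta,y+z)-\nu V(u)+\lambda x^Ts .$$

Using (2.4), (2.3) and (2.8), we obtain

$$\varphi'(x;s)\ge\nu\big(-\theta\Delta+\Delta^2-T^{-2}-3Q^{-3}\big)-4\delta^2.\tag{3.4}$$

Insert (3.3) and (3.4) in (2.2) and divide by $\nu$. Since $3Q^{-3}+192(4Q^{-4}+4\delta^2)\le T^{-2}$, the result is

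$$\Delta(\Delta-\omega\theta)\le3|\Delta|/T+2T^{-2}.$$

The second inequality in (3.1) now gives $|\Delta|\le2/T$, which contradicts the first. ∎

**Theorem 3.1.** *Let $f$ be the problem constructed in Section 2, with $n=2d+2$, $N=3d(K+1)$ and $T=K^d$. If $x_0,\dots,x_k$ satisfy Assumptions A1–A3, then*

$$f(x_k)-f^*\ge\frac1{384}\Big[(1-2\omega)^k-\frac{8(k+1)}T\Big]_+^2.\tag{3.5}$$

*In particular, if $\omega=0$, then $f(x_k)-f^*>10^{-3}$ whenever $k+1\le T/24$.*

*Proof.* We may assume that the bracket is positive. Then $T>8(k+1)$, and

$$E_j:=(1-2\omega)^j-8j/T>8/T\qquad\text{for all }j\le k.$$

Let $u_j$ be the $u$-coordinate of $x_j$ and put $\theta_j=1-2u_j$. We claim that

$$E_j\le\theta_j\le1+8j/T,\qquad j\le k .$$

This holds for $j=0$. If it holds for some $j<k$, then $|u_j|\le1/2$, and Lemma 3.1 yields

$$(1-2\omega)\theta_j-8/T\le\theta_{j+1}\le\theta_j+8/T .$$

The claim for $j+1$ follows.

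In particular $|u_k|\le1/2$. Lemma 2.2 and (2.8) give $f(x_k)\ge V(u_k)/96$ and $f^*\le f(x(\frac12))\le V(\frac12)/96+\delta^2$. By (2.3),

$$f(x_k)-f^*\ge\frac{\theta_k^2/4-T^{-2}}{96}-\delta^2\ge\frac{E_k^2-5T^{-2}}{384}\ge\frac{(E_k-8/T)^2}{384}.$$

This is (3.5). For $\omega=0$ and $k+1\le T/24$, the right-hand side is at least $1/864$. ∎

In terms of the problem size, $T\ge(4N/(9n))^{n/2-1}$. For $K=2$ we have $T=2^{N/9}$, while the bit size of the input is polynomial in $N$ and $\log(\bar f/c)$. For $d=1$, the bound grows linearly in $N$ with only four variables.

The constants $c$ and $\bar f$ enter the bit size only through their logarithms. They may thus depend polynomially on $T$, and the next two results use this freedom. For fixed parameters of the algorithm, each data entry in them has $O(\log T)$ bits.

**Corollary 3.1.** *Fix $\beta>0$ and $0<m\le M$, and construct the problem with $c=m/M$ and $\bar f=2(1+\beta T)$. Consider any run of IR-NS from $x_0=0$ with parameter $\beta$, with $h\le1$, with balanced functions $f_{N_k}$, and with $\omega$-accurate directions such that $mI\preceq B_k\preceq MI$. Then (3.5) holds for all $k$.*

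*Proof.* Only $k\le T$ needs to be considered. Assumptions A1 and A2 hold with $\varphi_k=f_{N_{k+1}}$. Since $f_{N_0}(0)=1$, the inequalities (1.2) give $f_{N_k}(x_k)\le1+\beta k$. Every balanced function $\varphi$ satisfies $f\le2\varphi$, so A3 holds as well. ∎

In the implementation of [1], $B_0=I$ and the BFGS update with step $s_k$ and subgradient difference $\hat y_k\ne0$ is performed only if

$$\hat y_k^Ts_k\ge\chi\|\hat y_k\|^2,\tag{3.6}$$

where $\chi=10^{-4}$. For this method no spectral bounds need to be assumed.

**Corollary 3.2.** *Fix $\gamma\in(0,1]$ and $\chi>0$, and construct the problem with $c=\gamma/(1+T/\chi)$ and $\bar f=1$. Consider the full sample BFGS method with $x_0=0$, $B_0=I$, safeguard (3.6) and $\omega$-accurate directions. Then (3.5) holds for all $k$ and all positive step sizes satisfying (1.3).*

*Proof.* An update changes $B_k^{-1}$ by subtracting a positive semidefinite matrix and adding $\hat y_k\hat y_k^T/(\hat y_k^Ts_k)\preceq I/\chi$. Hence $B_k^{-1}\preceq(1+k/\chi)I$, and $\gamma\|p_k\|\ge c\|\bar g_k\|$ for $k\le T$. Convexity and (1.3) give

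$$-\bar g_k^Ts_k\ge f(x_k)-f(x_{k+1})\ge\gamma\|p_k\|\,\|s_k\|\ge c\,\|\bar g_k\|\,\|s_k\| .$$

Thus A1–A3 hold for $k\le T$. For larger $k$, (3.5) is trivial. ∎

## 4 Sharpness of the bounds

This section shows how far Theorem 3.1 can be improved. All runs use the full sample and stop if they reach a minimizer. We denote by $g(x)$ the element of least norm in $\partial f(x)$, and recall that $f'(x;-g(x))=-\|g(x)\|^2$.

We begin with exact directions. The argument adapts the finite steepest descent method for piecewise linear functions [15] to the regularized problem.

**Theorem 4.1.** *Consider any problem (1.1) with $\lambda>0$ and $N\ge n$, and any starting point. There is a run with exact directions, $B_k=\lambda^{-1}I$ and $\alpha_k\in(0,1]$, satisfying (1.3) for $\gamma\le\lambda/2$, that reaches the minimizer in at most $\min\{3^N,(2eN/n)^n\}$ iterations.*

*Proof.* Let $\psi=f-\frac\lambda2\|\cdot\|^2$. At a nonoptimal point $x$ take $g=g(x)$ and the exact direction $p=-g/\lambda$. Let $\alpha$ be the largest number in $(0,1]$ such that $\psi$ is affine on the segment from $x$ to $x^+=x+\alpha p$. The quadratic

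$$P(x')=f(x)+g^T(x'-x)+\tfrac\lambda2\|x'-x\|^2$$

is a minorant of $f$, agrees with $f$ on this segment, and is minimized at $x+p$. In particular $f(x)-f(x^+)=\lambda(\alpha-\alpha^2/2)\|p\|^2$, which gives (1.3). If $\alpha=1$, then $x^+$ is optimal.

Suppose that $\alpha<1$. Then $\nabla P(x^+)=(1-\alpha)g$ belongs to $\partial f(x^+)$. It differs from $g(x^+)$, since otherwise $f'(x^+;p)=\nabla P(x^+)^Tp$ and $\psi$ would remain affine beyond $x^+$. Hence

$$\mu(x):=f(x)-\frac{\|g(x)\|^2}{2\lambda}=\min P=f(x^+)-\frac{\|\nabla P(x^+)\|^2}{2\lambda}<\mu(x^+).$$

The hyperplanes $w_i^Tx=1$ divide $\mathbb R^n$ into relatively open cells. Let $C$ be the cell that contains $x+tp$ for small $t>0$. On $C$ the function $f-P$ is affine and nonnegative, and it vanishes at some point. It therefore vanishes on all of $C$.

Since $x+p$ lies in the affine hull of $C$, the number $\mu(x)$ is the minimum, over this hull, of the quadratic extension of $f|_C$. Thus $\mu(x)$ depends only on $C$, and no cell is used twice. The number of cells is at most $\sum_{l=0}^n2^l\binom Nl$ [16, Chapter 1]. This sum is bounded by $3^N$ and by $(2eN/n)^n$. ∎

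For the sizes covered by Theorem 3.1, the worst-case length of the best run with exact directions is therefore $(N/n)^{\Theta(n)}$, up to a constant factor. The next result shows that any fixed positive tolerance removes the exponential growth. Its proof uses proximal points, so it establishes the existence of a short run without giving a cheap way to compute it.

**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with a minimizer $x^*$. Put $D=\|x_0-x^*\|$ and $\Gamma=\|g(x_0)\|$, and let $\omega\in(0,1/2]$. There is a run with $\omega$-accurate directions, $\frac18I\preceq B_k\preceq2I$ and $\alpha_k\in(0,1]$, satisfying (1.3) for $\gamma\le1$, such that $f(x_k)-f^*>\varepsilon>0$ implies*

$$k<\frac1\omega\ln\frac{\Gamma D}\varepsilon+\frac{D^2}{2\varepsilon}.$$

*Proof.* Let $x$ be nonoptimal and $g=g(x)$. For $\alpha>0$ let $x_\alpha$ minimize $f+\|\cdot-x\|^2/(2\alpha)$, and put $v_\alpha=(x-x_\alpha)/\alpha\in\partial f(x_\alpha)$. We use the standard facts that $v_\alpha$ is continuous in $\alpha$ and tends to $g$ as $\alpha\downarrow0$ [17, Chapter II]. Monotonicity of $\partial f$ gives $g^Tv_\alpha\ge\|v_\alpha\|^2$, so $\|v_\alpha\|\le\|g\|$.

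If $\|v_1\|\ge(1-\omega)\|g\|$, take $\alpha=1$. Otherwise take $\alpha\in(0,1)$ with $\|v_\alpha\|=(1-\omega)\|g\|$. Set $v=v_\alpha$, $p=-v$, $x^+=x_\alpha$ and

$$B=I-\frac{gg^T}{\|g\|^2}+\frac{vv^T}{g^Tv}.$$

Then $p=-Bg$, and $B$ is the identity on the orthogonal complement of $\operatorname{span}\{g,v\}$. If this span is a line, the remaining eigenvalue lies in $[1/2,1]$. If it is a plane, the restriction of $B$ has trace $1+\|v\|^2/(g^Tv)\le2$ and determinant $g^Tv/\|g\|^2\ge1/4$. In both cases $\frac18I\preceq B\preceq2I$.

Since $v\in\partial f(x^+)$,

$$\alpha f'(x;p)\le f(x^+)-f(x)\le-\alpha\|v\|^2\le-(1-\omega)\alpha\|g\|\,\|v\|\le(1-\omega)\alpha\,g^Tp .$$

This proves (1.3) and (1.4). The same inclusion gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\alpha\big(f(x^+)-f^*\big).\tag{4.1}$$

Now suppose that $f(x_k)-f^*>\varepsilon$. By (4.1), at most $D^2/(2\varepsilon)$ of the first $k$ steps have $\alpha=1$. The norm $\|g(x)\|$ never increases along the run, and each step with $\alpha<1$ multiplies it by at most $1-\omega$. If there are $j$ such steps, then

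$$\varepsilon<\|g(x_k)\|\,\|x_k-x^*\|\le e^{-\omega j}\,\Gamma D .$$

Adding the two counts gives the statement. ∎

**Corollary 4.1.** *Let $0<\varepsilon\le10^{-7}$ and $\varepsilon\le\omega\le1/4$. Construct the problem of Section 2 with $K=2$, $\varepsilon^{-3}\le T<2\varepsilon^{-3}$, $c=1/16$ and $\bar f=1$, so that $N=O(\log(1/\varepsilon))$. The least number of iterations in which a sequence satisfying A1–A3 can reach $f(x_k)-f^*\le\varepsilon$ is $\Theta(\omega^{-1}\log(1/\varepsilon))$, with absolute constants.*

*Proof.* Let $k\le\ln(1/\varepsilon)/(16\omega)$. Then

$$(1-2\omega)^k\ge e^{-4\omega k}\ge\varepsilon^{1/4},\qquad 8(k+1)/T\le\varepsilon\le\varepsilon^{1/4}/2 .$$

Theorem 3.1 gives $f(x_k)-f^*\ge\sqrt\varepsilon/1536>\varepsilon$.

Conversely, the run of Theorem 4.2 from $x_0=0$ satisfies A1–A3. By (2.3) and (2.5), every point with $u=0$ or $u=1$ has a larger value than $x(\frac12)$. By convexity, every minimizer has $0<u<1$ and thus lies in $X$. Hence $D^2\le2\delta^2\le\varepsilon$. Also $\Gamma\le\sqrt n\,Q^{34}$ with $Q=O(\varepsilon^{-3})$. Theorem 4.2 now gives the upper bound. ∎

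## 5 Conclusions

With exact subgradient quasi-Newton directions, uniformly conditioned matrices and balanced samples, no rule for the matrices or step sizes makes IR-NS, started at the origin, a polynomial method for the regularized hinge loss. This is so even at the fixed accuracy $10^{-3}$. The same holds for the safeguarded full sample BFGS method with exact directions and Armijo steps. For these directions, the step size hypothesis behind the $O(\varepsilon^{-2})$ estimate of [1] cannot be traded for a factor polynomial in the input size.

The obstruction comes from the exactness of the direction. When a relative duality gap $\omega$ is allowed, the best runs on the problems of Corollary 4.1 have length of order $\omega^{-1}\log(1/\varepsilon)$.

Two questions remain open. In fixed dimension, the exponent of $N$ for exact directions lies between $n/2-1$ and $n$, and we have not determined it. We also do not know whether the short runs of Theorem 4.2 can be imitated at a cost per iteration comparable to that of BFGS.
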